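\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\op}{\mathrm{o}_p}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\EB}{\operatorname{EffBd}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Efficient Off-Policy Evaluation in\\ Almost Every Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

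\begin{abstract}
Double reinforcement learning (DRL) attains the semiparametric efficiency bound for off-policy evaluation in time-varying Markov decision processes (MDPs), provided the errors in the $q$-functions and marginal density ratios have product $\op(n^{-1/2})$. We strengthen this theorem of Kallus and Uehara. Given any prior under which the stages of the MDP are independent, we modify DRL so that it stays efficient wherever the rate condition holds and is also efficient at almost every MDP, with no rate, smoothness, or completeness condition. The reason is that the remainder of DRL at posterior-mean nuisances is square-summable over the sample size, however slowly these nuisances converge. The sum is polynomial in the horizon and in a coverage constant. For a large family of priors, kernel fitted $q$-evaluation attains the bound in a weaker sense without knowing the prior. Neither the null set nor the independence can be dropped. Coupling the first and last stages can make the error of every estimator exponential in the horizon at almost every MDP, even though the behavior policy is known and the efficiency bound is at most one.

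\vspace{\baselineskip}\noindent\textbf{Keywords}: Off-policy evaluation, Markov decision processes, Semiparametric efficiency, Curse of horizon, Doob's theorem
\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), trajectories logged under one policy are used to estimate the expected return of another. The difficulty grows with the horizon, because the likelihood ratio of a whole trajectory typically has exponentially large variance. \citet{KU} showed that the Markov property removes this obstacle to first order. The efficiency bound in a Markov decision process (MDP) involves only marginal density ratios, and their double reinforcement learning (DRL) estimator attains it.

Their guarantee requires that two nuisances, the $q$-functions and the marginal density ratios, be learned with errors whose product is $\op(n^{-1/2})$. This is demanding when states are high-dimensional or the dynamics are rough. Knowing the behavior policy does not lift the requirement, since the marginal ratios also depend on the dynamics.

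In this paper we show that the rate condition is needed only on a negligible set of MDPs. The ratio at time $t$ is determined by the stages before the $t$-th transition, and the $q$-function by the stages from that transition on. The bias of DRL is large only if errors about the past line up with errors about the future. Under a prior with independent stages such alignment is rare, and we obtain four results.
\begin{itemize}
\item At posterior-mean nuisances, the expected squared remainder of DRL has a finite sum over all sample sizes. The sum is polynomial in the horizon and a coverage constant, and does not depend on the state space (Theorem~\ref{thm:sum}).
\item One estimator is efficient at every MDP where the rate condition holds, and also at almost every MDP (Theorem~\ref{thm:main}). This is our main result.
\item Kernel fitted $q$-evaluation with a fixed penalty is efficient in probability over a large family of priors, none of which it needs to know (Theorem~\ref{thm:kernel}).
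\item There is a prior under which almost surely neither nuisance can be learned at a prescribed rate, however slow, while our estimator has asymptotic variance at most $1$. Under a second prior with the same stage marginals, every estimator almost surely has error at least of order $\sqrt{2^T/n}$ along a subsequence (Theorem~\ref{thm:lower}).
\end{itemize}

Sections~\ref{sec:setup}--\ref{sec:lit} set up the problem, recall the theorem we improve, and review related work. Section~\ref{sec:sum} bounds the remainder. Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendix.

\subsection{Problem Setup}\label{sec:setup}

State and action spaces are standard Borel, time runs over $t=0,\dots,T$, and $x_t=(s_t,a_t)$. A trajectory $\ch=(s_0,a_0,r_0,\dots,s_T,a_T,r_T)$ is generated by the following kernels, which we call the \emph{stages} of the MDP, in this order:
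\[
P_{s_0}(ds_0),\quad \pi^b_0(da_0\mid s_0),\quad M_0(dr_0,ds_1\mid x_0),\quad\dots,\quad \pi^b_T(da_T\mid s_T),\quad M_T(dr_T\mid x_T).
\]
Any stage may be unknown, including the behavior policy $\pi^b$. We observe independent trajectories $\ch^{(1)},\dots,\ch^{(n)}$. The estimand is $\rho=\rE_{\pi^e}[\sum_t r_t]$ for a known Markov policy $\pi^e$. The following two assumptions hold throughout.

\begin{assumption}[Overlap]\label{a:overlap}
$\pi^e_t(\cdot\mid s)\le C\pi^b_t(\cdot\mid s)$ for all $t$ and $s$.
\end{assumption}
\begin{assumption}[Bounded rewards]\label{a:reward}
$0\le r_t\le R_{\max}$ for all $t$.
\end{assumption}

We write $\rE$ for expectation under the behavior policy, $\rE_n$ for the sample average, and $p_t$ for the law of $x_t$ under the behavior policy. Norms and inner products of functions of $x_t$ are those of $L^2(p_t)$. For such a function $f$, put
\[
f^e(s)=\int f(s,a)\,\pi^e_t(da\mid s),\qquad (\sP_{t-1}f)(x)=\int f^e(s')\,M_{t-1}(dr,ds'\mid x).
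\]
Let $\eta_t=d\pi^e_t/d\pi^b_t$. The $q$-functions solve $q_t(x)=\int r\,M_t(dr,ds'\mid x)+\sP_tq_{t+1}(x)$, and $v_t=q_t^e$. The marginal density ratio $\mu_t$ is the density, with respect to $p_t$, of the law of $x_t$ under $\pi^e$. It satisfies
\begin{equation}\label{eq:flow}
\rE[\mu_t(x_t)f(x_t)]=\rE[\mu_{t-1}(x_{t-1})f^e(s_t)]\quad\text{for all bounded }f.
\end{equation}
We set $\mu_{-1}=1$ and $q_{T+1}=0$, and use the same convention for all estimates.

\subsection{Summary of Double Reinforcement Learning}\label{sec:drl}

For candidate nuisances $m=(m_t)$ and $f=(f_t)$, the DRL score is
\[
\psi(\ch;m,f)=f_0^e(s_0)+\sum_{t=0}^T m_t(x_t)\{r_t+f^e_{t+1}(s_{t+1})-f_t(x_t)\}.
\]
By \eqref{eq:flow}, its bias is
\begin{equation}\label{eq:rem}
\Rem(m,f):=\rE[\psi(\ch;m,f)]-\rho=\sum_{t=0}^T\ip{m_t-\mu_t}{\sP_t(f_{t+1}-q_{t+1})-(f_t-q_t)}.
\end{equation}
\citet[Theorem~2]{KU} prove that $\psi(\ch;\mu,q)-\rho$ is the efficient influence function in the MDP model, whether or not $\pi^b$ is known. Its variance is
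\[
\EB=\var(v_0)+\sum_{t=0}^T\rE[\mu_t^2\var(r_t+v_{t+1}\mid x_t)].
\]
We call $\hat\rho$ \emph{efficient at} an MDP if, under that MDP,
\begin{equation}\label{eq:eff}
\hat\rho=\rE_n[\psi(\ch;\mu,q)]+\op(n^{-1/2}).
\end{equation}
This frequentist property implies that $\hat\rho$ is regular there and that $\sqrt n(\hat\rho-\rho)$ converges in law to $\mathcal N(0,\EB)$ \citep[Lemma~25.23]{vdV}.

DRL averages $\psi$ with bounded cross-fitted estimates $\hat\mu,\hat q$. The main theorem of \citet[Theorem~12 of the arXiv version]{KU} gives efficiency when, in each fold,
\begin{equation}\label{eq:rate}
\epsilon_\mu=\op(1),\qquad\epsilon_q=\op(1),\qquad \epsilon_\mu\epsilon_q=\op(n^{-1/2}),
\end{equation}
where $\epsilon_\mu=\max_t\|\hat\mu_t-\mu_t\|$ and $\epsilon_q=\max_t\|\hat q_t-q_t\|$.

\begin{remark}
That theorem is stated with one product for each $t$. However, \eqref{eq:rem} also pairs adjacent times: adding a constant $\epsilon$ to $\mu_0$ and a constant $\delta$ to $q_1$ makes every same-time product zero and gives $\Rem=\epsilon\delta$. We therefore take the errors uniformly in $t$, as the finite-sample theorem of the same paper does.
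\end{remark}

\subsection{Summary of Literature}\label{sec:lit}

Later work on efficient OPE either restricts the model or asks for other rates. \citet{YW} treat tabular MDPs, and \citet{Hao} treat linear classes closed under the Bellman operator. \citet{WQW} obtain root-$n$ rates for sieve fitted $q$-evaluation under completeness and smoothness above half the dimension. In the discounted setting, \citet{Shi} allow arbitrarily slow polynomial rates, provided that a third nuisance, a conditional density ratio, is bounded and is also learned at a polynomial rate. \citet{vdLK} remove Bellman completeness from density ratio estimation.

More is known for $T=0$. Higher-order influence functions weaken \eqref{eq:rate} over H\"older classes, down to total smoothness of half the dimension \citep{Robins08,LMNR}. Balancing methods can place all structural assumptions on one nuisance \citep{HW}; see also \citet{Gu}. If only error bounds for the nuisance estimates are available, the product rate is optimal in the worst case \citep{BKW,Bonvini}. With no assumptions at all, efficiency at every distribution is impossible \citep{RB,RR}. The construction in Section~\ref{sec:lower} builds on the random-sign mixtures of those two papers.

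The closest result in form is due to \citet{RBGK}. Extending \citet{Doob}, they show that a posterior is root-$n$ consistent with prior probability one \emph{if a uniformly root-$n$ consistent estimator exists}. They also observe informally that rough components cancel on average under independent priors. Our model admits no uniformly consistent estimator, and our conclusion is efficiency. One-step corrections of posteriors \citep{Yiu,Mel} assume that the second-order remainder is negligible, which we prove.

We use several existing ideas. Independence of stages is the global parameter independence of \citet{SL}, and is related to the independent mechanisms postulate \citep{JS}. Bounding posterior covariances by the increments of a bounded potential is the idea of the pinning lemma \citep{Montanari,RT}. Fitting each score on earlier observations follows \citet{vdLL}. Section~\ref{sec:kernel} uses the weighting form of fitted $q$-evaluation \citep{DJW} and the average-case meaning of kernel imbalance \citep{Kallus20}. To our knowledge, Theorems~\ref{thm:sum} and~\ref{thm:main} have no counterpart in the OPE literature.

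\section{The Remainder of DRL Is Square-Summable}\label{sec:sum}

In this section we put a prior on the MDP and study \eqref{eq:rem} at the posterior means of the nuisances.

\begin{assumption}[Independent stages]\label{a:prior}
The MDP is indexed by $\theta$, which has one standard Borel coordinate for each stage. Each kernel depends only on its own coordinate and is jointly measurable. Assumptions~\ref{a:overlap} and~\ref{a:reward} hold for every $\theta$. Under the prior $\Pi$ the coordinates are independent.
\end{assumption}

The prior on each stage is arbitrary. Its draws need not be continuous or have densities. A known stage, such as a known behavior policy, corresponds to a point mass.

Let $\kappa\ge1$ be a constant with the following property: for every $\theta$ and all $t\le u$, if we follow $\pi^b$ before time $t$ and $\pi^e$ from time $t$ on, then the law of $x_u$ is at most $\kappa p_u$. The value $\kappa=C^{T+1}$ always works, so this is not an extra assumption. Any all-policy concentrability constant also works.

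Let $\PP$ and $\E$ refer to the joint law in which $\theta\sim\Pi$ and, given $\theta$, the trajectories $\ch',\ch^{(1)},\ch^{(2)},\dots$ are independent draws from that MDP. Let $\cF_n=\sigma(\ch^{(1)},\dots,\ch^{(n)})$, and let $x'_t$ belong to the auxiliary trajectory $\ch'$. Define
\[
\bar q_{t,n}(x)=\E[q_t(x)\mid\cF_n],\qquad \bar\mu_{t,n}(x'_t)=\E[\mu_t(x_t')\mid\cF_n,x'_t].
\]
Thus $\bar\mu_{t,n}$ is the ratio of the posterior predictive laws of $x_t$ under $\pi^e$ and $\pi^b$. We fix jointly measurable versions with $0\le\bar\mu_{t,n}\le\kappa$ and $0\le\bar q_{t,n}\le(T+1-t)R_{\max}$ for all possible data. They are then ordinary estimators, defined whichever MDP generates the data.

\begin{theorem}[Square-summable remainder]\label{thm:sum}
Under Assumption~\ref{a:prior},
\[
\sum_{n=0}^\infty\E\big[\Rem(\bar\mu_n,\bar q_n)^2\big]\le2\kappa^3(T+1)^4R_{\max}^2 .
\]
Moreover, for $\Pi$-almost every $\theta$ and every $t$, $\E\big[\|\bar\mu_{t,n}-\mu_t\|^2+\|\bar q_{t,n}-q_t\|^2\mid\theta\big]\to0$.
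\end{theorem}

Since $\sum_n1/n$ diverges, the first claim says that the remainder is typically of smaller order than $n^{-1/2}$. The convergence in the second claim can be arbitrarily slow.

\begin{remark}[Idea of the proof]
The usual analysis bounds the remainder by the product of the two estimation errors. We bound its \emph{second moment} by the product of the two \emph{updates} that one more trajectory makes to $\bar\mu$ and $\bar q$. These are increments of bounded martingales, so both are square-summable. The ratio $\mu_t$ is not the regression function of any observed variable when $\pi^b$ is unknown. We handle this with an identity that telescopes over $t$, which also keeps cumulative importance weights out of the bound.
\end{remark}

\begin{corollary}[Efficiency and a finite-sample bound]\label{cor:seq}
Under Assumption~\ref{a:prior}, the estimator $\bar\rho=n^{-1}\sum_{i=1}^n\psi(\ch^{(i)};\bar\mu_{i-1},\bar q_{i-1})$ is efficient at $\Pi$-almost every $\theta$. For every $n$,
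\[
\E[(\bar\rho-\rho)^2]\le 12\kappa^3(T+1)^4R_{\max}^2/n .
\]
\end{corollary}

\section{Efficient Estimation Without Rate Conditions}\label{sec:est}

The estimator $\bar\rho$ relies on the prior, and its exceptional set may contain MDPs at which DRL works well. We first remove this defect. We then give an estimator that needs no posterior.

\subsection{Safeguarded Double Reinforcement Learning}

Take any learners for $\mu$ and $q$ whose outputs are bounded by a constant, and fix $K\ge2$. Safeguarded DRL (SDRL) splits the data into $K$ folds of nearly equal size and treats each fold as follows.
\begin{enumerate}
\item Renumber the trajectories so that this fold comes last, and let $I$ be its set of indices. Fit $\hat\mu,\hat q$ on the other folds.
\item For $i\in I$, compute $\bar\mu_{i-1},\bar q_{i-1}$ from the first $i-1$ trajectories. Put $d^\mu_{t,i}=\hat\mu_t-\bar\mu_{t,i-1}$ and $d^q_{t,i}=\hat q_t-\bar q_{t,i-1}$. With states, actions and rewards taken from $\ch^{(i)}$, define the residuals
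\begin{align*}
\ell^q_{t,i}(f)&=f(x_t)\{r_t+\bar q^{\,e}_{t+1,i-1}(s_{t+1})-\bar q_{t,i-1}(x_t)\},\\
\ell^\mu_{t,i}(f)&=\bar\mu_{t-1,i-1}(x_{t-1})f^e(s_t)-\bar\mu_{t,i-1}(x_t)f(x_t).
\end{align*}
\item For each nuisance $\bullet\in\{\mu,q\}$, compute
\[
Q^\bullet=\sum_{i\in I}\sum_{t=0}^T\Big\{d^\bullet_{t,i}(x^{(i)}_t)^2+(d^\bullet_{t,i})^e(s^{(i)}_t)^2\Big\},\qquad S^\bullet=\max_t\sum_{i\in I}\ell^\bullet_{t,i}(d^\bullet_{t,i}).
\]
If $Q^\bullet>n^{1/3}$ and $S^\bullet\le Q^\bullet/\log n$, \emph{switch} this nuisance to its posterior mean for all $i\in I$. Otherwise keep the learner's estimate.
\item For $i\in I$, evaluate $\psi(\ch^{(i)};\cdot,\cdot)$ at the selected nuisances.
\end{enumerate}
The estimate $\hat\rho_{\mathrm{SDRL}}$ is the average of the $n$ scores. In words, a learner is overruled only if it disagrees appreciably with the posterior mean and the residuals give its disagreement almost no support. When nothing is switched, SDRL equals DRL.

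\begin{theorem}[Efficiency of $\hat\rho_{\mathrm{SDRL}}$]\label{thm:main}
Let $\Pi$ satisfy Assumption~\ref{a:prior} and let the learners be bounded.
\begin{enumerate}
\item[(i)] $\hat\rho_{\mathrm{SDRL}}$ is efficient at every MDP at which \eqref{eq:rate} holds, whether or not this MDP is in the family indexed by $\theta$.
\item[(ii)] $\hat\rho_{\mathrm{SDRL}}$ is efficient at $\Pi$-almost every $\theta$. The learners need not be consistent.
\end{enumerate}
\end{theorem}

Part (i) is the guarantee of DRL, and it holds however poorly the prior is chosen. Part (ii) is the gain. Because it concerns null sets, it extends at once to many priors and to some dependence between stages.

\begin{corollary}[Many priors and dependent stages]\label{cor:many}
Let $\Pi^{(1)},\Pi^{(2)},\dots$ be as in Assumption~\ref{a:prior} with common $C$ and $R_{\max}$, except that each is only required to be absolutely continuous with respect to the product of its stage marginals. There is one choice of $\Pi$ for which $\hat\rho_{\mathrm{SDRL}}$ is efficient $\Pi^{(k)}$-almost everywhere for every $k$.
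\end{corollary}

\begin{remark}[Example cases]
Absolute continuity holds if the Kullback--Leibler divergence from the prior to the product of its marginals is finite. It also holds if $P_{s_0},M_0,\dots,M_T$ are independent and the behavior policy is picked from a countable list, such as all networks with rational weights that satisfy Assumption~\ref{a:overlap}. The pick may depend on the environment in any measurable way. A time-homogeneous MDP with a non-atomic prior is not covered, since its stages coincide.
\end{remark}

\subsection{Estimation Without Knowledge of the Prior}\label{sec:kernel}

Posterior means can be hard to compute. A standard method suffices if we accept a weaker mode of convergence. Let $k_t$ be a measurable kernel on state-action pairs with $k_t(x,x)\le1$. Suppose its reproducing kernel Hilbert space $\mathbb F_t$ is separable and dense in $L^2(p)$ for every probability measure $p$. For $t=T,\dots,0$, let
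\[
\check q_t=\operatorname*{arg\,min}_{f\in\mathbb F_t}\ \sum_{i=1}^n\{r^{(i)}_t+\check q^{\,e}_{t+1}(s^{(i)}_{t+1})-f(x_t^{(i)})\}^2+\|f\|_{\mathbb F_t}^2,
\]
and put $\check\rho=\rE_n[\check q_0^{\,e}(s_0)]$. This takes $T+1$ ridge regressions with a fixed penalty.

\begin{theorem}[Efficiency of $\check\rho$ in probability]\label{thm:kernel}
Fix any initial law and any behavior policy, and let $M_0,\dots,M_T$ be random and independent. Suppose that for some $c<\infty$ the kernels $c\,k_t(x,x')-\E[q_t(x)q_t(x')]$ are positive semidefinite. Then $\check\rho$ satisfies \eqref{eq:eff} under the joint law $\PP$.
\end{theorem}

The hypothesis does not require $q_t\in\mathbb F_t$. One kernel can therefore serve for arbitrarily rough environments in any dimension.

\begin{corollary}[Rough environments]\label{cor:rough}
Let states lie in $\mathbb R^d$ and let the action set be finite. Let $M_t(\cdot\mid s,a)=F_{t,a}(Z_t(s))$, where $F_{t,a}$ is Lipschitz from $\mathbb R^m$ to probability measures with the total variation distance. Let the coordinates of $Z_0,\dots,Z_T$ be independent continuous centered Gaussian fields with covariance $\exp(-|s-s'|^{2\alpha}/b)$. For all $\alpha\in(0,1]$, $b>0$, $m$, $F$ and $\pi^e$, Theorem~\ref{thm:kernel} applies with
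\[
k_t\big((s,a),(s',a')\big)=\frac{\mathbb I[a=a']}{4}\Big\{1+\sum_{j\in\mathbb Z}\frac{\exp(-4^j|s-s'|^2)}{(|j|+1)^2}\Big\}.
\]
\end{corollary}

\section{Slow Nuisances and the Return of the Curse of Horizon}\label{sec:lower}

One family of MDPs shows both that Theorem~\ref{thm:main} is a strict improvement and that its qualifications are needed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T\ge1$ and let $u_n>0$ tend to $0$. There is a family of MDPs with known behavior policy, known transitions, $\kappa=4$, $R_{\max}=1$ and $\EB\le1$, which carries two priors $\Pi$ and $\Pi'$. The priors have the same stage marginals, $\Pi$ has independent stages, and the following hold.
\begin{enumerate}
\item[(i)] For any estimators $\hat\mu_T,\hat q_T$ based on $n$ trajectories, at $\Pi$-almost every $\theta$ the quantity $\min\{\|\hat\mu_T-\mu_T\|,\|\hat q_T-q_T\|\}$ is not $\mathrm O_p(u_n)$.
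\item[(ii)] For any estimator $\hat\rho$, at $\Pi'$-almost every $\theta$,
\[
\limsup_{n\to\infty}P_\theta\big(\sqrt n\,|\hat\rho-\rho|\ge2^{T/2}/30\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

Take $u_n=1/\log(n+1)$. By (i), whatever the learners, \eqref{eq:rate} holds only on a $\Pi$-null set. The same is true of any polynomial rate for both $\mu_T$ and $q_T$. Yet SDRL is efficient $\Pi$-almost everywhere. By (ii) and Chebyshev's inequality, for $T\ge12$ no estimator is efficient on a set of positive $\Pi'$-measure. Hence the null set in Theorem~\ref{thm:main} cannot be empty in general, and arbitrary dependence between stages cannot be allowed.

\section{Conclusions}

The Markov efficiency bound can be attained at almost every MDP with no rate condition, while keeping the guarantee of DRL wherever \eqref{eq:rate} holds. In the example of Section~\ref{sec:lower}, dependence between stages alone separates a bounded variance from an exponential one. Our efficiency statements are pointwise and for fixed $T$, and the finite-sample bound is an average over the prior. We do not claim that the power of $T$ in that bound is sharp. We also leave open whether the kernel estimator is efficient almost everywhere.

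\appendix

\section{Notation}

We write $B=(T+1)R_{\max}$, and $P_\theta$ for the law of the data given $\theta$. For a random variable $X$, $\|X\|_\PP=(\E X^2)^{1/2}$. We put $\sP_{t:u}=\sP_t\cdots\sP_{u-1}$, with $\sP_{t:t}$ the identity. The letter $c$ denotes a positive constant that may change from line to line. It may depend on $T,C,\kappa,R_{\max}$ and the bound on the learners, but not on $n$. By Jensen's inequality and Assumption~\ref{a:overlap},
\begin{equation}\label{eq:contract}
\|\sP_{t-1}f\|^2\le\rE[f^e(s_t)^2]\le C\|f\|^2 .
\end{equation}

\section{Proofs}

\subsection{Three lemmas}

The first lemma is the standard preservation of parameter independence. We include a proof because we assume no dominating measure.

\begin{lemma}\label{lem:ind}
Under Assumption~\ref{a:prior}, the stages are independent given $\cF_n$. Consequently, cut the list of stages at any point. Given $\cF_n$, the stages after the cut are independent of the stages before it jointly with the coordinates of $\ch^{(n+1)}$ and $\ch'$ that those earlier stages generate.
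\end{lemma}
\begin{proof}
Let $\theta_j$ be the $j$-th stage and let $Z_j$ collect its outputs in the $n$ trajectories. The variable $\theta_j$ is independent of $(\theta_{<j},Z_{<j})$, and the law of $Z_j$ given $(\theta_{\le j},Z_{<j})$ depends only on $(\theta_j,Z_{<j})$. Hence the law of $\theta_{<j}$ given $(\theta_j,Z_{\le j})$ equals its law given $Z_{<j}$. By induction on $j$, the coordinates of $\theta_{\le j}$ are independent given $Z_{\le j}$. The second claim follows because, given $(\theta,\cF_n)$, the law of the stated coordinates depends only on the stages before the cut.
\end{proof}

\begin{lemma}\label{lem:exp}
Fix an MDP and an interval $I\subseteq\{1,\dots,n\}$. For $i\in I$, let $m_i,f_i$ be uniformly bounded nuisance estimates that depend only on the first $i-1$ trajectories. Put $V_\mu=\sum_{i\in I}\sum_t\|m_{t,i}-\mu_t\|^2$ and $V_q=\sum_{i\in I}\sum_t\|f_{t,i}-q_t\|^2$. Then
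\[
\sum_{i\in I}\{\psi(\ch^{(i)};m_i,f_i)-\psi(\ch^{(i)};\mu,q)\}=\sum_{i\in I}\Rem(m_i,f_i)+N,
\]
where $\sum_{i\in I}|\Rem(m_i,f_i)|\le c\sqrt{V_\mu V_q}$. For all $\epsilon,\delta>0$, the event $\{|N|>\epsilon\sqrt n,\ V_\mu+V_q\le\delta n\}$ has probability at most $c\delta/\epsilon^2$.
\end{lemma}
\begin{proof}
The bound on the remainders follows from \eqref{eq:rem}, \eqref{eq:contract} and Cauchy--Schwarz. The term $N$ is a sum of martingale differences. By boundedness and \eqref{eq:contract}, the $i$-th conditional variance is at most $c$ times the $i$-th term of $V_\mu+V_q$. These terms are predictable, so we may stop just before their sum exceeds $\delta n$ and apply Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $(\xi_i)$ be finitely many martingale differences bounded by $c$. Let $V$ be either $\sum_i\xi_i^2$ or the sum of their conditional variances. If $n^{1/9}\ge2c$, then with probability at least $1-2\exp(-n^{1/9})$,
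\[
\Big|\sum_i\xi_i\Big|\le n^{-1/9}V+n^{2/9}.
\]
\end{lemma}
\begin{proof}
For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^z\le1+z+z^2$. So for $\lambda=\pm n^{-1/9}$ and either choice of $V$, the variable $\exp(\lambda\sum_i\xi_i-\lambda^2V)$ has mean at most $1$. Apply Markov's inequality.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sum}}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Note that $p_t$ and $\mu_t$ depend only on the stages before $M_t$, while $q_t$ depends only on $M_t,\dots,M_T$.

\paragraph{Two martingales.}
By Lemma~\ref{lem:ind}, $\bar q_{t,n}(x_t')=\E[q_t(x_t')\mid\cF_n,x_t']$. So $\bar q_{t,n}(x'_t)$ and $\bar\mu_{t,n}(x'_t)$ are both martingales in $n$. Put
\[
\alpha_{t,n}=\|\bar q_{t,n+1}(x_t')-\bar q_{t,n}(x_t')\|_\PP,\qquad\beta_{t,n}=\|\bar\mu_{t,n+1}(x_t')-\bar\mu_{t,n}(x_t')\|_\PP .
\]
We have $q_t\in[0,B]$, $\mu_t\le\kappa$ and $\rE\mu_t=1$. Orthogonality of increments therefore gives
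\begin{equation}\label{eq:ab}
\sum_n\alpha_{t,n}^2\le B^2/4,\qquad\sum_n\beta_{t,n}^2\le\kappa .
\end{equation}
Now fix $n$ and drop it from the notation. Unprimed coordinates belong to $\ch^{(n+1)}$. Define
\[
e_t=\mu_t-\bar\mu_t,\qquad\Delta_t=q_t-\bar q_t,\qquad h_t(x)=\int\{r+\bar q^{\,e}_{t+1}(s')\}\,M_t(dr,ds'\mid x)-\bar q_t(x).
\]
Then $\Delta_t=h_t+\sP_t\Delta_{t+1}$. Given $\cF_n$, the function $\Delta_{t+1}$ has mean zero at every point and is independent of $M_t$. Hence $h_t$, which given $\cF_n$ depends only on $M_t$, also has mean zero at every point.

\paragraph{Posterior covariances.}
Define the $\cF_n$-measurable kernels
\[
H_t(x,x')=\E[h_t(x)h_t(x')\mid\cF_n],\qquad G_t(x,x')=\E[\Delta_t(x)\Delta_t(x')\mid\cF_n].
\]
Let $y=r_t+\bar q^{\,e}_{t+1}(s_{t+1})-\bar q_t(x_t)$. Then $|y|\le B$ and $\E[y\mid\theta,\cF_n,x_t,x_t']=h_t(x_t)$. Let $\mathcal K=\sigma(\cF_n,x_t,r_t,s_{t+1},x_t')$. By Lemma~\ref{lem:ind},
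\[
H_t(x_t,x_t')=\E[h_t(x_t)h_t(x'_t)\mid\cF_n,x_t,x_t']=\E\big[y\,\E[h_t(x_t')\mid\mathcal K]\bigm|\cF_n,x_t,x_t'\big].
\]
The same lemma, with the cut after $M_t$, gives $\E[\sP_t\Delta_{t+1}(x_t')\mid\mathcal K]=0$. Since $\mathcal K\subseteq\sigma(\cF_{n+1},x_t')$,
\[
\E[h_t(x_t')\mid\mathcal K]=\E[\Delta_t(x_t')\mid\mathcal K]=\E[\bar q_{t,n+1}(x_t')-\bar q_{t,n}(x_t')\mid\mathcal K].
\]
Therefore $\|H_t(x_t,x_t')\|_\PP\le B\alpha_t$.

Next, $\Delta_t=\sum_{u\ge t}\sP_{t:u}h_u$. In the expansion of $G_t$, a cross term with indices $u<u'$ vanishes on integrating over $M_{u'}$. In the diagonal term we integrate over $M_u$ first. This gives
\[
G_t(x,x')=\sum_{u\ge t}\E[(\sP_{t:u}\otimes\sP_{t:u})H_u(x,x')\mid\cF_n].
\]
Each $\sP_{t:u}$ is a Markov kernel, and $p_t\sP_{t:u}\le\kappa p_u$ by the definition of $\kappa$. By Jensen's inequality and Lemma~\ref{lem:ind}, the $u$-th term evaluated at $(x_t,x_t')$ has second moment at most
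\[
\E[(\sP_{t:u}\otimes\sP_{t:u})(H_u^2)(x_t,x_t')]\le\kappa^2\,\E[H_u(x_u,x_u')^2].
\]
Hence
\begin{equation}\label{eq:G}
\|G_t(x_t,x_t')\|_\PP\le\kappa B\sum_{u=0}^T\alpha_u .
\end{equation}

\paragraph{Telescoping over time.}
Put
\[
U_t=\ip{e_t}{h_t},\qquad X_t=\ip{e_t}{\Delta_t},\qquad Y_t=\ip{e_{t-1}}{\sP_{t-1}\Delta_t},\qquad Y_0=Y_{T+1}=0 .
\]
By \eqref{eq:rem}, $\Rem(\bar\mu,\bar q)=-\sum_tU_t$. Also $X_t=U_t+Y_{t+1}$. For $t<u$, integrating over $M_u$ given $\cF_n$ shows that $\E[U_tU_u]=0$. Integrating over $M_{t+1},\dots,M_T$ shows that $\E[U_tY_{t+1}]=0$. Thus
\begin{equation}\label{eq:tele}
\E[\Rem(\bar\mu,\bar q)^2]=\sum_t\E[X_t^2-Y_{t+1}^2]=\sum_t\E[X_t^2-Y_t^2]\le2\sum_t\E[X_t(X_t-Y_t)].
\end{equation}
By \eqref{eq:flow},
\[
X_t-Y_t=\E[\bar\mu_{t-1}(x_{t-1})\Delta_t^e(s_t)-\bar\mu_t(x_t)\Delta_t(x_t)\mid\theta,\cF_n],
\]
while $X_t=\E[e_t(x_t')\Delta_t(x_t')\mid\theta,\cF_n]$. Multiply these two expressions, using that $\ch^{(n+1)}$ and $\ch'$ are independent given $(\theta,\cF_n)$. Then integrate over $M_t,\dots,M_T$ by Lemma~\ref{lem:ind}. We obtain
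\[
\E[X_t(X_t-Y_t)]=\E[e_t(x_t')W],\qquad W=\bar\mu_{t-1}(x_{t-1})G_t^e(s_t,x_t')-\bar\mu_t(x_t)G_t(x_t,x_t'),
\]
where the superscript $e$ acts on the first argument of $G_t$. The variable $W$ is measurable with respect to $(\cF_{n+1},x_t')$, and
\[
\E[e_t(x_t')\mid\cF_{n+1},x_t']=\bar\mu_{t,n+1}(x_t')-\bar\mu_{t,n}(x_t').
\]
Moreover $\bar\mu\le\kappa$ and $\eta_t\le\kappa$ almost surely, so $\|W\|_\PP\le2\kappa^{3/2}\|G_t(x_t,x_t')\|_\PP$. Cauchy--Schwarz, \eqref{eq:G} and \eqref{eq:tele} now yield
\[
\E[\Rem(\bar\mu_n,\bar q_n)^2]\le4\kappa^{5/2}B\sum_{t=0}^T\sum_{u=0}^T\beta_{t,n}\alpha_{u,n}.
\]
By \eqref{eq:ab}, $\sum_n\beta_{t,n}\alpha_{u,n}\le\sqrt\kappa B/2$. Summing over $n$ gives $2\kappa^3(T+1)^2B^2$, which is the first claim.

\paragraph{Consistency.}
This is Doob's argument. The martingale $\bar q_{t,n}(x_t')$ converges almost surely to $\E[q_t(x_t')\mid\cF_\infty,x_t']$. By the law of large numbers on a countable generating algebra, the trajectory law is almost surely $\cF_\infty$-measurable. In particular, $x_t'$ is independent of $\theta$ given $\cF_\infty$.

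Draw $\tilde\theta$ from the law of $\theta$ given $\cF_\infty$, conditionally independently of $(\theta,x_t')$. Almost surely $\theta$ and $\tilde\theta$ have the same trajectory law. Their kernels then agree almost everywhere under that law, and by overlap so do their functions $q_t$ and $\mu_t$. Hence $\theta$ and $\tilde\theta$ almost surely give the same value of $q_t(x_t')$. Since they are conditionally independent and identically distributed, this value is almost surely determined by $(\cF_\infty,x_t')$.

So $\bar q_{t,n}(x_t')\to q_t(x_t')$ almost surely, and in the same way $\bar\mu_{t,n}(x_t')\to\mu_t(x_t')$. Condition on $\theta$ and apply bounded convergence.
\end{proof}

Let $\Theta_0$ be the set of $\theta$ at which the second claim of Theorem~\ref{thm:sum} holds and $\sum_n\E[\Rem(\bar\mu_n,\bar q_n)^2\mid\theta]<\infty$. We have shown that $\Pi(\Theta_0)=1$.

\begin{proof}[Proof of Corollary~\ref{cor:seq}]
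Write $R_i=\Rem(\bar\mu_i,\bar q_i)$. For every fixed $m$,
\[
\sum_{i<n}|R_i|\le cm+\sqrt n\Big(\sum_{i\ge m}R_i^2\Big)^{1/2}.
\]
At $\theta\in\Theta_0$ this shows that $\sum_{i<n}|R_i|=\op(\sqrt n)$. In Lemma~\ref{lem:exp} we also have $V_\mu+V_q=\op(n)$. Hence, for any intervals $I\subseteq\{1,\dots,n\}$,
\begin{equation}\label{eq:post}
\sum_{i\in I}\{\psi(\ch^{(i)};\bar\mu_{i-1},\bar q_{i-1})-\psi(\ch^{(i)};\mu,q)\}=\op(\sqrt n)\qquad\text{at every }\theta\in\Theta_0 .
\end{equation}
Taking $I=\{1,\dots,n\}$ proves efficiency.

For the finite-sample bound, $n(\bar\rho-\rho)$ is the sum of $\sum_{i<n}R_i$ and a martingale given $\theta$. By Theorem~\ref{thm:sum} and Cauchy--Schwarz, the first part has $\|\cdot\|_\PP$-norm at most $\sqrt{2n}\,\kappa^{3/2}(T+1)B$. Each score has norm at most $B+(T+1)B\sqrt\kappa$, so the martingale has norm at most $2\sqrt{n\kappa}\,(T+1)B$. Finally, $(2+\sqrt2)^2\le12$.
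\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Renumbering does not change the law of the data, so it suffices to treat one fold. Any independent randomization used by the learners is counted as part of the past of every $i\in I$. At a fixed MDP, write $e_{t,i}=\mu_t-\bar\mu_{t,i-1}$ and $\Delta_{t,i}=q_t-\bar q_{t,i-1}$. For bounded predictable $f$, the Bellman equation and \eqref{eq:flow} give
\begin{equation}\label{eq:means}
\begin{aligned}
\rE[\ell^q_{t,i}(f)\mid\cF_{i-1}]&=\ip{f}{\Delta_{t,i}-\sP_t\Delta_{t+1,i}},\\
\rE[\ell^\mu_{t,i}(f)\mid\cF_{i-1}]&=\ip{e_{t,i}}{f}-\ip{e_{t-1,i}}{\sP_{t-1}f}.
\end{aligned}
\end{equation}
Terms with time index $-1$ or $T+1$ are zero.

\paragraph{Part (i).}
We show that a switch inflates the error by at most a constant factor. Fix $\bullet\in\{\mu,q\}$, and put $D_t^2=\sum_{i\in I}\|d^\bullet_{t,i}\|^2$ and $D^2=\sum_tD_t^2$. Let
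\[
m_t=\sum_{i\in I}\rE[\ell^\bullet_{t,i}(d^\bullet_{t,i})\mid\cF_{i-1}].
\]
By boundedness and \eqref{eq:contract}, the conditional means of the summands of $Q^\bullet$ add up to at most $cD^2$. So do their conditional variances, and so do those of $\ell^\bullet_{t,i}(d^\bullet_{t,i})$. By Lemma~\ref{lem:mart}, with probability tending to one,
\[
Q^\bullet\le cD^2+n^{2/9},\qquad m_t\le S^\bullet+cn^{-1/9}D^2+n^{2/9}\quad\text{for all }t .
\]
Suppose that these inequalities hold, that $n$ is large, and that this nuisance is switched. Since $Q^\bullet>n^{1/3}$, the first inequality gives $n^{1/3}<Q^\bullet\le cD^2$. Since $S^\bullet\le Q^\bullet/\log n$, the second then gives $m_t\le cD^2/\log n$.

On the other hand, $\Delta_{t,i}=d^q_{t,i}-(\hat q_t-q_t)$ and $e_{t,i}=d^\mu_{t,i}-(\hat\mu_t-\mu_t)$. Substituting in \eqref{eq:means} and using \eqref{eq:contract} and Cauchy--Schwarz, we get
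\[
m_t\ge D_t^2-cD_t(D_{t'}+\sqrt n\,\epsilon_\bullet),
\]
where $t'=t+1$ for $\bullet=q$, $t'=t-1$ for $\bullet=\mu$, and $D_{-1}=D_{T+1}=0$. The two bounds on $m_t$ imply
\[
D_t\le c\big(D_{t'}+\sqrt n\,\epsilon_\bullet+D/\sqrt{\log n}\big).
\]
Iterate backward in $t$ for $q$ and forward for $\mu$. This gives $D\le c(\sqrt n\,\epsilon_\bullet+D/\sqrt{\log n})$, and so $D\le c\sqrt n\,\epsilon_\bullet$ for large $n$.

Thus, whether or not a switch occurs, the selected nuisances satisfy $V_\mu\le cn\epsilon_\mu^2$ and $V_q\le cn\epsilon_q^2$ with probability tending to one. There are four possible selections, and each is a predictable sequence. Apply Lemma~\ref{lem:exp} to each of them on the event that it is selected. By \eqref{eq:rate}, the remainders add up to at most $cn\epsilon_\mu\epsilon_q=\op(\sqrt n)$, and $N=\op(\sqrt n)$. This proves (i).

\paragraph{Part (ii).}
We show that a learner is kept only when keeping it makes no difference. Both right-hand sides of \eqref{eq:means} have posterior mean zero given $\cF_{i-1}$. The first equals $\ip f{h_t}$, with $h_t$ as in the proof of Theorem~\ref{thm:sum}, and $h_t$ has posterior mean zero and is independent of $p_t$. For the second, the definition of $\bar\mu$ says that $\ip{e_{t,i}}g$ has posterior mean zero for every bounded $\cF_{i-1}$-measurable $g$. Use this at time $t$ with $g=f$. Use it again at time $t-1$, after integrating over $M_{t-1}$, with $g=\E[\sP_{t-1}f\mid\cF_{i-1}]$.

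So for all $\circ,\bullet\in\{\mu,q\}$, the variables $\ell^\circ_{t,i}(d^\bullet_{t,i})$ are bounded martingale differences under $\PP$. Their squares add up to at most $cQ^\bullet$. By Lemma~\ref{lem:mart}, outside an event of $\PP$-probability at most $c\exp(-n^{1/9})$,
\begin{equation}\label{eq:good}
\Big|\sum_{i\in I}\ell^\circ_{t,i}(d^\bullet_{t,i})\Big|\le cn^{-1/9}Q^\bullet+n^{2/9}\qquad\text{for all }t,\circ,\bullet .
\end{equation}
These probabilities are summable in $n$. Hence, for $\Pi$-almost every $\theta$, the $P_\theta$-probability of \eqref{eq:good} tends to one. Fix such a $\theta$ in $\Theta_0$.

If \eqref{eq:good} holds, $n$ is large and $Q^\bullet>n^{1/3}$, then $S^\bullet\le cn^{-1/9}Q^\bullet\le Q^\bullet/\log n$ and the nuisance is switched. So a learner is kept only if $Q^\bullet\le n^{1/3}$. Let $\iota_\bullet$ be the indicator that it is kept. The score is affine in each nuisance, so the selected score minus $\psi(\ch^{(i)};\bar\mu_{i-1},\bar q_{i-1})$ equals
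\[
\iota_\mu\sum_t\ell^q_{t,i}(d^\mu_{t,i})+\iota_q\sum_t\ell^\mu_{t,i}(d^q_{t,i})+\iota_\mu\iota_q\sum_td^\mu_{t,i}(x_t)\{(d^q_{t+1,i})^e(s_{t+1})-d^q_{t,i}(x_t)\}.
\]
Sum over $i\in I$. By \eqref{eq:good}, the first two terms contribute at most $cn^{2/9}$ in absolute value. By Cauchy--Schwarz, the third contributes at most $2\iota_\mu\iota_q\sqrt{Q^\mu Q^q}\le2n^{1/3}$. Both bounds are $\mathrm o(\sqrt n)$, and \eqref{eq:post} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
For each stage, take the disjoint union of its index spaces and mix its marginals under the $\Pi^{(k)}$ with weights $2^{-k}$. Let $\Pi$ be the product of these mixtures. It satisfies Assumption~\ref{a:prior}, and $\Pi^{(k)}\ll\Pi$ for every $k$. Apply Theorem~\ref{thm:main} with $\kappa=C^{T+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $\phi_t(x)=k_t(x,\cdot)$. Let $\Phi_t:\mathbb F_t\to\mathbb R^n$ be evaluation at the points $x_t^{(i)}$, and put $A_t=(\mathrm{Id}+\Phi_t^*\Phi_t)^{-1}$. In this proof norms are those of $\mathbb F_t$ or $\mathbb R^n$, and $\mu_t$ also denotes the vector of its sample values. Define
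\[
\gamma_{-1}=(1,\dots,1),\qquad u_t=\sum_i\gamma_{t-1,i}\,\phi_t^e(s_t^{(i)}),\qquad\gamma_t=\Phi_tA_tu_t .
\]
The weights $\gamma_t$ depend only on the data up to the pairs $x^{(i)}_t$. The ridge formula gives $\ip{u_t}{\check q_t}=\sum_i\gamma_{t,i}r_t^{(i)}+\ip{u_{t+1}}{\check q_{t+1}}$, so $n\check\rho=\sum_{t,i}\gamma_{t,i}r_t^{(i)}$. Put $\varepsilon_t=r_t+v_{t+1}-q_t$, and define the signed measure
\[
L_t(f)=\sum_i\{\gamma_{t-1,i}f^e(s_t^{(i)})-\gamma_{t,i}f(x_t^{(i)})\}.
\]
Its embedding in $\mathbb F_t$ is $u_t-\Phi_t^*\gamma_t=A_tu_t$. Rearranging,
\begin{equation}\label{eq:kdec}
n\check\rho-n\rE_n[\psi(\ch;\mu,q)]=\sum_{t,i}(\gamma_{t,i}-\mu_{t,i})\varepsilon_t^{(i)}-\sum_tL_t(q_t).
\end{equation}
We claim that, at every MDP,
\begin{equation}\label{eq:kclaim}
\|\gamma_t-\mu_t\|+\|A_tu_t\|=\op(\sqrt n).
\end{equation}

\paragraph{The claim implies the theorem.}
By bounded convergence, \eqref{eq:kclaim} also holds under $\PP$. Given the MDP and the data up to the pairs $x_t^{(i)}$, the $t$-th term of the first sum in \eqref{eq:kdec} has mean zero and variance at most $B^2\|\gamma_t-\mu_t\|^2$. Also, $q_t$ is independent of $L_t$, so
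\[
\E[L_t(q_t)^2\mid L_t]\le c\iint k_t\,dL_t\,dL_t=c\|A_tu_t\|^2 .
\]
Here we used that a bounded measurable positive semidefinite kernel has a nonnegative double integral against any finite signed measure. The conditional Chebyshev inequality now shows that \eqref{eq:kdec} is $\op(\sqrt n)$.

\paragraph{Proof of the claim.}
We use induction on $t$ and drop the index from $\phi,\Phi,A$. Write $u_t=\Phi^*\mu_t+\xi$. For any $f\in\mathbb F_t$,
\begin{align*}
A\Phi^*\mu_t&=(\mathrm{Id}-A)f+A\Phi^*(\mu_t-\Phi f),\\
\Phi A\Phi^*\mu_t-\mu_t&=-\Phi Af-(\mathrm{Id}-\Phi A\Phi^*)(\mu_t-\Phi f).
\end{align*}
Both have norm at most $\|f\|+\|\mu_t-\Phi f\|$. By density of $\mathbb F_t$ and the law of large numbers, both are $\op(\sqrt n)$.

It remains to show that $N(\xi)=\op(\sqrt n)$, where $N(u)^2=\ip u{Au}=\|Au\|^2+\|\Phi Au\|^2$. Note that $N(u)\le\|u\|$ and $N(\Phi^*w)\le\|w\|$. Let $\delta=\gamma_{t-1}-\mu_{t-1}$, so that $\|\delta\|=\op(\sqrt n)$ by induction, with $\delta=0$ when $t=0$. Let a subscript $i$ denote evaluation at time $t$ of the $i$-th trajectory. Then
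\[
\xi=\sum_i\delta_i\eta_i\phi_i+\sum_i\delta_i(\phi^e_i-\eta_i\phi_i)+\sum_i(\mu_{t-1,i}\phi_i^e-\mu_{t,i}\phi_i).
\]
The first sum has $N$-norm at most $C\|\delta\|$. Given the data up to the states $s_t^{(i)}$, the second has independent centered terms and second moment at most $C\|\delta\|^2$.

The third sum has bounded i.i.d.\ terms, which are centered by \eqref{eq:flow}. By overlap they lie almost surely in the closed span of the eigenvectors $g_1,g_2,\dots$ of $\rE[\phi\otimes\phi]$ with positive eigenvalues $\lambda_1,\lambda_2,\dots$. The component orthogonal to $g_1,\dots,g_m$ has second moment $n\tau_m$, where $\tau_m\to0$ as $m\to\infty$. The coefficient of each fixed $g_l$ is $\mathrm O_p(\sqrt n)$. By the law of large numbers, $\lambda_lg_l=n^{-1}\Phi^*\Phi g_l+\op(1)$, and so $\lambda_lN(g_l)\le n^{-1}\|\Phi g_l\|+\op(1)=\op(1)$. Letting $n\to\infty$ and then $m\to\infty$ proves \eqref{eq:kclaim}.
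\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
The kernel is continuous and at most $\pi^2/12<1$. For each action its space contains that of a Gaussian kernel, which is dense in every $L^2(p)$ \citep[Theorem~4.63]{SC}. By Cauchy--Schwarz over the finitely many actions, it suffices to check positive semidefiniteness for one action $a$.

We have $q_t(s,a)=g(Z_t(s))$, where $g$ is bounded by $B$, is Lipschitz with a nonrandom constant, and is independent of $Z_t$. Put $\varrho(z)=\exp(-|z|^{2\alpha}/b)$. The Hermite expansion of $g$ gives
\[
\Gamma(s-s'):=\E[q_t(s,a)q_t(s',a)]=\sum_{k\ge0}b_k\varrho(s-s')^k,\qquad b_k\ge0 .
\]
For $k\ge1$, $\varrho^k$ is a completely monotone function of $|z|^2$ that vanishes at infinity. So $\Gamma(z)=b_0+\int e^{-u|z|^2}\omega(du)$ for a finite measure $\omega$ on $(0,\infty)$.

The Lipschitz property gives $\Gamma(0)-\Gamma(z)\le c|z|^{2\alpha}$, and the expansion gives $\Gamma(z)-b_0\le B^2\varrho(z)$. Taking $|z|=2^{-j}$ in the first bound for $j\ge0$ and in the second for $j<0$ yields $\omega((4^{j-1},4^j])\le c(|j|+1)^{-2}$. For $u\in(4^{j-1},4^j]$, the function $2^de^{-4^j|z|^2}-e^{-u|z|^2}$ has a nonnegative Fourier transform and is therefore positive semidefinite. Integrate against $\omega$ and sum over $j$.
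\end{proof}

\subsection{Proof for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $j\ge1$ let $\epsilon_j=2^{-j-2}$, so that $\sum_j\epsilon_j=1/4$. Choose strictly increasing $n_j$ so large that
\[
u_{n_j}\le\epsilon_j/j\qquad\text{and}\qquad\delta_j:=\{2^T/(200n_j)\}^{1/2}\le\epsilon_j^2,
\]
and put $k_j=n_j^3$.

\paragraph{The MDPs.}
A state is a sequence $s=(l_j,w_j)_{j\ge1}$ of labels $l_j\in\{1,\dots,k_j\}$ and signs $w_j\in\{-1,1\}$. Let $\nu$ be the uniform product measure. The parameter $\theta$ consists of signs $\sigma_j(l),\tau_j(l)$, which define
\[
f(s)=\prod_j\{1+\epsilon_j\sigma_j(l_j)w_j\}\in[\tfrac34,\tfrac43],\qquad g(s)=\tfrac12+\sum_j\epsilon_j\tau_j(l_j)w_j\in[\tfrac14,\tfrac34].
\]
The initial state has $\nu$-density $f$. Action $1$ keeps the state and action $0$ redraws it from $\nu$. The behavior policy is uniform on $\{0,1\}$, and the target policy always takes action $1$. The only nonzero reward is $r_T\sim\mathrm{Bernoulli}(g(s_T))$. Thus
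\begin{equation}\label{eq:rho}
\rho=\int fg\,d\nu=\frac12+\sum_j\frac{\epsilon_j^2}{k_j}\sum_{l=1}^{k_j}\sigma_j(l)\tau_j(l).
\end{equation}
Under each policy in the definition of $\kappa$, the state density is a mixture of $f$ and $1$. Since $2(4/3)^2<4$, we may take $\kappa=4$. By the law of total variance, $\EB\le\kappa\var_{\pi^e}(r_T)\le1$.

Under $\Pi$ all signs are independent and uniform. Under $\Pi'$ the levels $j$ are independent. At level $j$ we draw a uniform sign $\zeta_j$, and then independent pairs $(\sigma_j(l),\tau_j(l))$ of uniform signs with correlation $\zeta_j\delta_j/\epsilon_j^2$. The laws of $\sigma$ and of $\tau$ are the same under both priors.

\paragraph{Part (i).}
We have $q_T(s,1)=g(s)$ and $\mu_T(s,1)=2f(s)/\{1-2^{-T}+2^{-T}f(s)\}$. Also $p_T(\cdot,1)\ge3\nu/8$. Flipping $\tau_j(l)$ changes $q_T(\cdot,1)$ by at least $c\epsilon_j$ throughout the cell $\{l_j=l\}$, and changes it nowhere else. Flipping $\sigma_j(l)$ does the same to $\mu_T(\cdot,1)$.

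Condition on $n_j$ trajectories and on the signs of all other levels. For large $j$, at least $k_j/2$ labels of level $j$ have not been seen, and their signs remain independent and uniform. Consider either estimator. By the triangle inequality, each unseen cell contributes at least $c\epsilon_j^2/k_j$ to its squared $L^2(\nu)$ error with probability at least $1/2$, independently across cells. By Hoeffding's inequality, both errors are at least $c\epsilon_j$ except with probability $2e^{-k_j/16}$.

These probabilities are summable in $j$. So for $\Pi$-almost every $\theta$, both errors are at least $c\epsilon_j\ge cju_{n_j}$ with $P_\theta$-probability tending to one.

\paragraph{Part (ii).}
Work under $\Pi'$ with $n_j$ trajectories, and condition on all levels other than $j$. The actions, and the level-$j$ labels of the initial and redrawn states, are independent of $\theta$. These labels are independent and uniform, so they are all distinct except with probability $(T+1)^2n_j^2/k_j\to0$. Condition also on the actions and on distinct labels. Given $\zeta_j$, the trajectories are now independent.

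If a trajectory has a redraw before time $T$, its initial state and its reward involve signs with different labels. Its law therefore does not depend on $\zeta_j$. Otherwise $s_T=s_0$. Let $m$ be $g(s_0)$ without its $j$-th term. Averaging over the sign pair gives
\[
\E[1+\epsilon_j\sigma w\mid\zeta_j]=1,\qquad\E[(1+\epsilon_j\sigma w)(m+\epsilon_j\tau w)\mid\zeta_j]=m+\zeta_j\delta_j
\]
for fixed $w$ and $m$. So the law of the state does not depend on $\zeta_j$, and the reward is $\mathrm{Bernoulli}(m+\zeta_j\delta_j)$, where $m\pm\delta_j\in[1/4,3/4]$. The Kullback--Leibler divergence between these two Bernoulli laws is at most $64\delta_j^2/3$.

The expected number of trajectories without a redraw is $n_j2^{-T}$. By Pinsker's and Jensen's inequalities, the total variation distance between the laws of the data given $\zeta_j=1$ and given $\zeta_j=-1$ is at most
\[
\{32\,n_j2^{-T}\delta_j^2/3\}^{1/2}+\mathrm o(1)=(32/600)^{1/2}+\mathrm o(1),
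\]
which is below $1/4$ for large $j$. No rule then guesses $\zeta_j$ with probability above $5/8$.

By Chebyshev's inequality, the $j$-th term of \eqref{eq:rho} is within $\delta_j/2$ of $\zeta_j\delta_j$ except with probability $4/(k_j\delta_j^2)\to0$. When it is, the event $E_j=\{|\hat\rho-\rho|<\delta_j/2\}$ implies that $\zeta_j$ is the sign of $\hat\rho$ minus the other terms of \eqref{eq:rho}. Hence the conditional probability of $E_j$ given the other levels is at most $5/8+\mathrm o(1)$, uniformly in those levels.

Let $\Theta_1=\{\theta:\liminf_jP_\theta(E_j)>3/4\}$ and suppose that $\Pi'(\Theta_1)>0$. By L\'evy's zero-one law, there is an event $\Theta_2$ of positive probability, determined by finitely many levels, with $\Pi'(\Theta_1\mid\Theta_2)>0.9$. By Fatou's lemma, the probability of $E_j$ given $\Theta_2$ has limit inferior at least $0.675>5/8$. This contradicts the previous paragraph. So $\Pi'(\Theta_1)=0$, and (ii) follows because $\sqrt{n_j}\,\delta_j/2\ge2^{T/2}/30$.
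\end{proof}

\end{document}
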